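\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{them}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\title{The Approximation Gain of Doubly Decomposed\\ Nonparametric Matrix Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Additive-multiplicative nonparametric regression applies unknown functions to the singular vectors of a matrix covariate. We ask how much these functions lower the bias when the true function is smooth but otherwise arbitrary. For a $p\times q$ Gaussian covariate with $p\le q$ and $R$ retained components, we compare the model with a submodel that is a linear regression on three matrices. Over all true functions with unit mean squared gradient, the largest reduction in squared bias has exact order $\log(R+1)/(R^{2/3}p^{1/3})$, uniformly in $q$. Without truncation, this is $(\log p)/p$. The same formula gives the exact order of the integrated autocorrelation time of non-quadratic singular vector statistics.
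\end{abstract}

\section{Introduction}

In \emph{matrix regression}, we observe pairs $(Y_i,X_i)$ with $X_i\in\mathbb R^{p\times q}$ and
\[
Y_i=f^0(X_i)+\text{noise},
\]
and we wish to learn $f^0$. A linear model $\langle B,X\rangle$ \cite{ZLZ} is easy to estimate but may be badly biased. A fully nonparametric model has to work in dimension $pq$.

Imaizumi and Hayashi \cite{IH} proposed a model between these two, \emph{additive-multiplicative nonparametric regression (AMNR)}. Given the singular value decomposition $X=\sum_r\lambda_ru_rv_r^\top$, it predicts
\begin{equation}\label{amnr}
\sum_{m=1}^M\sum_{r=1}^R\lambda_r\,f_m^{(1)}(u_r)\,f_m^{(2)}(v_r),
\end{equation}
where the local functions $f_m^{(1)},f_m^{(2)}$ are estimated nonparametrically. Their theory concerns the estimation error. The distance from a general $f^0$ to the model is left unevaluated. Yet a smaller bias is the reason for making the local functions nonparametric, so it is natural to ask how much smaller it can be.

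We answer this question for standard Gaussian $X$, the design of the full-rank experiment in \cite{IH}. The only assumption on $f^0$ is $E|\nabla f^0|^2\le1$. The benchmark is the part of AMNR that is quadratic in $(u_r,v_r)$, which is an ordinary linear model. For $3\le p\le q$ and every $R\le p$, we prove the following.
\begin{itemize}
\item The largest improvement of AMNR over the benchmark has exact order
\[
\varepsilon(R,p):=\frac{\log(R+1)}{R^{2/3}p^{1/3}}.
\]
\item The largest variance that AMNR explains in total has exact order $(R/p)^{1/3}$.
\item For square inputs and $1$-Lipschitz $f^0$, the improvement is $O(p^{-1/3})$ even if both models may depend nonparametrically on $\lambda_r$.
\end{itemize}
The upper bounds allow unlimited $M$ and require no smoothness of the local functions.

\section{AMNR and Its Linear Submodel}

Throughout, $3\le p\le q$ and $1\le R\le p$. The matrix $X$ has independent $N(0,1)$ entries and singular values $\lambda_1>\dots>\lambda_p$. We write $\|\cdot\|$ for the $L^2$ norm under the relevant probability measure, which is uniform on spheres, and $\dist$ for the associated distance. The Gaussian Sobolev space $\cW^1$ consists of the $f$ with $\|f\|+\|\nabla f\|<\infty$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

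\subsection{The Model}

A singular pair is defined only up to a joint sign. Let $\cG_0$ be the space of $g\in L^2(S^{p-1}\times S^{q-1})$ with $g(-u,-v)=g(u,v)$, and put
\[
T_Rg(X):=\sum_{r=1}^R\lambda_r\,g(u_r,v_r),\qquad \cA_R:=T_R\cG_0 .
\]
The class $\cA_R$ contains the sign-invariant models \eqref{amnr} with square-integrable local functions, for every $M$. If signs are instead drawn at random, as suggested in \cite{IH}, the odd part of $g$ contributes a term with conditional mean zero given $X$. This can only increase the error.

\subsection{The Linear Submodel}

Let $X_R=\sum_{r\le R}\lambda_ru_rv_r^\top$. For a quadratic form $g=u^\top B_0v+u^\top B_1u+v^\top B_2v$,
\begin{equation}\label{lin}
T_Rg(X)=\langle B_0,X_R\rangle+\langle B_1,(X_RX_R^\top)^{1/2}\rangle+\langle B_2,(X_R^\top X_R)^{1/2}\rangle .
\end{equation}
We denote this finite-dimensional class by $\cL_R$, and its orthogonal complement in $\cA_R$ by $\cN_R$.

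\begin{defi}[Nonparametric Gain]
The gain of AMNR at $f^0$ is
\[
\Gamma_R(f^0):=\dist^2(f^0,\cL_R)-\dist^2(f^0,\cA_R).
\]
\end{defi}

\section{Theoretical Analysis}

We measure $f^0$ by $\|\nabla f^0\|^2$. This is at least $\Var f^0$, and it is at most $D\Var f^0$ for a polynomial of degree $D$. For polynomials of bounded degree, the bounds below are therefore fractions of the variance. The theorems are proved in the appendix.

\subsection{Gain from the Local Functions}

\begin{them}[Exact order of the gain]\label{main}
For all $3\le p\le q$ and $1\le R\le p$,
\[
\sup\{\Gamma_R(f^0): f^0\in\cW^1,\ \|\nabla f^0\|\le1\}\asymp\varepsilon(R,p).
\]
Moreover, some quadratic polynomial with $\|\nabla f^0\|=1$ has $\Gamma_R(f^0)\ge cR/p^2$.
\end{them}

The order is $p^{-1/3}$ at $R=1$ and $(\log p)/p$ at $R=p$, and it tends to zero uniformly in $R$. At $R=p$, the second statement shows that assuming more derivatives of $f^0$ can remove at most the logarithm.

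The idea of the proof is as follows. Rotating the singular vectors within a block of nearby singular values hardly moves $X$. A smooth function therefore sees little more than the average of $T_Rg$ over these rotations. For an element of $\cN_R$, averaging over a block of length $k$ leaves only a fraction $O(1/k)$ of the variance. Each dyadic length $k\le R$ turns out to contribute $R^{-2/3}p^{-1/3}$, and this produces the logarithm.

\begin{cor}
Every estimator $\hat f_n$ with values in $\cA_R$ satisfies, for every sample and every $f^0\in\cW^1$,
\[
\|\hat f_n-f^0\|^2\ge\dist^2(f^0,\cL_R)-C\varepsilon(R,p)\|\nabla f^0\|^2 .
\]
\end{cor}

If $f^0$ is odd, it is orthogonal to the last two terms of \eqref{lin}. The comparison is then with plain linear regression on $X_R$.

Theorem~\ref{main} also has a dynamical form. Let $X(t)=e^{-t}X+\sqrt{1-e^{-2t}}X'$, where $X'$ is an independent copy of $X$.

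\begin{cor}\label{auto}
$\displaystyle\sup_{f\in\cN_R,\ \|f\|=1}\int_0^\infty E[f(X)f(X(t))]\,dt\asymp\varepsilon(R,p)$.
\end{cor}

Indeed, elements of $\cN_R$ have mean zero (Appendix~\ref{harm}). If $f_n$ are the Hermite components of $f$, then both the integral and $\sup_F\langle F,f\rangle^2/\|\nabla F\|^2$ equal $\sum_{n\ge1}\|f_n\|^2/n$.

\subsection{Effect of Truncating the Rank}

Next we evaluate the whole model, including its linear part.

\begin{them}\label{total}
For all $3\le p\le q$ and $1\le R\le p$,
\[
\sup\{\|f^0\|^2-\dist^2(f^0,\cA_R): f^0\in\cW^1,\ Ef^0=0,\ \|\nabla f^0\|\le1\}\asymp(R/p)^{1/3}.
\]
The same holds with $\cL_R$ in place of $\cA_R$.
\end{them}

Under this design, $R$ must thus be proportional to $p$ if AMNR is to explain a fixed amount of variance. The ratio between the orders in Theorems~\ref{main} and~\ref{total} is $\log(R+1)/R$.

\subsection{General Rank-Additive Functions}

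In \cite{IH}, a function is called \emph{rank additive} if $f(X)=\sum_rf(\lambda_ru_rv_r^\top)$. Let $\mathcal R$ be the $L^2$ closure of the functions $\sum_{r\le p}h(\lambda_r,u_r,v_r)$ that have square-integrable summands and satisfy $h(x,\cdot,\cdot)\in\cG_0$ for all $x$. Define $\mathcal S\subset\mathcal R$ in the same way, with each $h(x,\cdot,\cdot)$ a quadratic form. The unknown functions in $\mathcal S$ have only one real argument.

\begin{them}\label{radd}
If $p=q\ge3$ and $f^0$ is $1$-Lipschitz in the Frobenius norm, then
\[
0\le\dist^2(f^0,\mathcal S)-\dist^2(f^0,\mathcal R)\le Cp^{-1/3}.
\]
\end{them}

\section{Related Work}

\subsection{Nonparametric Tensor Regression}

Estimation rates are known for AMNR \cite{IH}, for sums of products of local functions \cite{Kan}, and for models that apply nonlinear functions to the entries of a tensor \cite{Hao,ZWH}. Those rates concern a target that has the structure of the model. We are not aware of an earlier evaluation of the bias of AMNR at unstructured targets.

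\subsection{Noise Sensitivity of Eigenvectors}

The closest results come from random matrix theory. Chatterjee \cite{Cha} showed that the top eigenvector of a $p\times p$ Gaussian Hermitian matrix decorrelates at times $t\gg p^{-1/3}$. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} found the threshold for resampling the entries of a Wigner matrix. Zhu and Kunisky \cite{ZK} proved decorrelation of the $r$th eigenvector from the edge after time $r^{-2/3}p^{-1/3}$, with an extra factor $(\log p)^{C\log\log p}$ when $r\ge2$. Cipolloni, Erd\H{o}s, Henheik and Kolupaiev \cite{CEHK} bounded the overlaps between bulk eigenvectors of two deformed Wigner matrices, optimally up to an arbitrarily small power of $p$.

These works suggest the power $R^{-2/3}p^{-1/3}$, and the last three also cover non-Gaussian entries. Corollary~\ref{auto} accounts for all $R^2$ pairs of singular components at once, edges included. It is uniform over the local functions and over the aspect ratio. It is also two-sided up to constants, and so detects a logarithm that is smaller than the losses in \cite{ZK,CEHK}.

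\subsection{Other Studies}

The special role of quadratic forms goes back to Gleason \cite{Gle}. In dimension at least three, they are the only nonnegative functions on the sphere with the same sum over every orthonormal basis. Our block averaging follows the doubling arguments used for the Boltzmann--Gibbs principle \cite{GJ} and for multiscale Poincar\'e inequalities \cite{AKM}. The rotation fields with weights $(\lambda_r-\lambda_s)^{-2}$ appear in the eigenvector moment flow of Bourgade and Yau \cite{BY}, and our test function is of their two-particle type. The use of loop equations to avoid logarithmic losses follows Bourgade, Mody and Pain \cite{BMP}. For tail bounds on individual gaps, see Johnston \cite{Joh}.

\section{Conclusion and Discussion}

For Gaussian matrix inputs, we have determined up to constants how much AMNR can explain of a smooth function, and how much it can improve on its linear submodel. The improvement vanishes as $p$ grows, whatever $M$ and $R$ are.

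The cause is the crowding of the singular values. The results therefore do not count against AMNR for inputs with a few well-separated components. Lemma~\ref{block} holds for any fixed spectrum, so it can also be applied to other orthogonally invariant designs. We have not treated tensors of order three or more, and we do not claim that Theorem~\ref{radd} is sharp.

\appendix
\section{Proof of Theorem~\ref{main}}

We use the Gaussian Poincar\'e inequality, the density of polynomials in $\cW^1$, and the following published facts.
\begin{itemize}
\item[(F1)] \cite{Mui} We may write $X=U\Lambda V^\top$, where $\Lambda$ is $p\times q$ with diagonal $\lambda=(\lambda_r)$, the matrices $U\in O(p)$ and $V\in O(q)$ are Haar distributed, and $U,V,\lambda$ are independent. The unordered singular values have density proportional to
$\prod_i\lambda_i^{q-p}e^{-\lambda_i^2/2}\prod_{i<j}|\lambda_i^2-\lambda_j^2|$ on $(0,\infty)^p$.
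\item[(F2)] \cite[Theorem II.13]{DS} For a $k\times q$ standard Gaussian matrix with $k\le q$, each of the events $s_{\max}\ge\sqrt q+\sqrt k+t$ and $s_{\min}\le\sqrt q-\sqrt k-t$ has probability at most $e^{-t^2/2}$, for $t>0$.
\item[(F3)] \cite[Theorem 2]{LR} For $0<\epsilon\le\sqrt{p/q}$,
\[
\Pr\big(\lambda_1^2\ge(\sqrt p+\sqrt q)^2(1+\epsilon)\big)\le C\exp(-cp^{1/4}q^{3/4}\epsilon^{3/2}).
\]
\item[(F4)] \cite{Mul} For a spherical harmonic $Y$ of degree $a$, any $Y'\in L^2(S^{p-1})$ and unit vectors $\theta,\theta'$, we have $E[Y(U\theta)Y'(U\theta')]=P_a^p(\theta^\top\theta')\langle Y,Y'\rangle$. Here $P_a^p(t)=E(t+i\sqrt{1-t^2}\,\omega_p)^a$, where $\omega_p$ is one coordinate of a uniform point of $S^{p-2}$.
\end{itemize}
We write $E_\lambda$ for the expectation over $U,V$ with $\lambda$ fixed. Since $E\sum_{r\le p}\lambda_r^2=pq$, the ordering and (F2) give
\begin{equation}\label{mass}
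Rq\le E\sum_{r\le R}\lambda_r^2\le R\,E\lambda_1^2\le CRq .
\end{equation}

\subsection{Harmonic Decomposition}\label{harm}

Let $\cH_{ab}$ be spanned by products of spherical harmonics of degree $a$ in $u$ and degree $b$ in $v$. Let $\cG_j$ be the closed sum of the $\cH_{ab}$ with $a+b$ even and $a+b\ge2j$. The quadratic forms make up the orthogonal complement of $\cG_2$ in $\cG_0$. Put $\kappa_{ab}=P_a^pP_b^q$, and regard $\mathbb R^p$ as a subspace of $\mathbb R^q$. By (F4), for $g\in\cH_{ab}$, $h\in\cG_0$ and $\theta,\theta'\in S^{p-1}$,
\begin{equation}\label{cov}
E[g(U\theta,V\theta)\,h(U\theta',V\theta')]=\kappa_{ab}(\theta^\top\theta')\langle g,h\rangle .
\end{equation}

\begin{lem}\label{kappa}
Let $j\in\{1,2\}$, $\nu_1=1/(p-1)$ and $\nu_2=3/(p^2-1)$. If $a+b\ge2j$, then $|\kappa_{ab}(t)|\le C(t^{2j}+p^{-j})$ on $[-1,1]$. For $h_1,\dots,h_R\in\cG_j$,
\[
\Big|E\Big(\sum_{r\le R}h_r(u_r,v_r)\Big)^2-\sum_{r\le R}\|h_r\|^2\Big|\le(R-1)\nu_j\sum_{r\le R}\|h_r\|^2 .
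\]
\end{lem}

\begin{proof}
Take $\omega_p,\omega_q$ independent, set $\rho_p^2=t^2+(1-t^2)\omega_p^2\le1$, and define $\rho_q$ likewise. Then
\[
|\kappa_{ab}(t)|\le E\rho_p^a\rho_q^b\le E\rho_p^{2j}+E\rho_q^{2j}.
\]
Since $E\omega_q^{2j}\le E\omega_p^{2j}=\nu_j$, the first claim follows.

At $t=0$, the value $|\kappa_{ab}(0)|=|E\omega_p^a\,E\omega_q^b|$ vanishes unless $a$ and $b$ are even. It is at most $\nu_j$, where for $a=b=2$ we use $\nu_1^2\le\nu_2$. By \eqref{cov}, each cross term in the square is at most $\nu_j\|h_r\|\|h_s\|$ in absolute value. Summing gives the second claim.
\end{proof}

By \eqref{cov}, the spaces $T_R\cH_{ab}$ are mutually orthogonal, and elements of $T_R\cG_1$ have mean zero. We have $(R-1)\nu_1\le1$ and $(R-1)\nu_2\le3/4$, so Lemma~\ref{kappa} and \eqref{mass} give
\begin{equation}\label{norm}
\|T_Rg\|^2\le CRq\|g\|^2\quad(g\in\cG_1),\qquad \|T_Rg\|^2\ge\tfrac14Rq\|g\|^2\quad(g\in\cG_2).
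\end{equation}
Hence $\cN_R=T_R\cG_2$, this space is closed, and
\begin{equation}\label{dual}
\Gamma_R(F)=\sup_{0\ne g\in\cG_2}\frac{|\langle F,T_Rg\rangle|^2}{\|T_Rg\|^2}.
\end{equation}

\subsection{An Inequality for a Fixed Spectrum}

Form a binary tree of intervals with root $I_0=\{1,\dots,p\}$. Each interval $I$ with $|I|\ge2$ is split into its first $\lceil|I|/2\rceil$ elements $I'$ and the remainder $I''$. Let $\mathcal T$ be the set of intervals that are split. Both children of $I$ have size at least $|I|/3$. At depth $l$, the intervals are disjoint and have size $\lfloor k\rfloor$ or $\lceil k\rceil$, where $k=2^{-l}p$. We call $k$ their \emph{scale}. Members of $\mathcal T$ have scale $k>1$ and size in $[k/2,2k]$. Put
\[
G_I=\sum_{r:\ r,r+1\in I}(\lambda_r-\lambda_{r+1})^2 .
\]

\begin{lem}\label{block}
Fix $\lambda$ with distinct entries and $j\in\{1,2\}$. Let $h_1,\dots,h_p\in\cG_j$, $f=\sum_rh_r(u_r,v_r)$ and $H_I=\sum_{r\in I}\|h_r\|$. For every smooth $F:\mathbb R^{p\times q}\to\mathbb R$,
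\[
|E_\lambda[Ff]|\le C\big(E_\lambda|\nabla F|^2\big)^{1/2}\Big(\sum_{I\in\mathcal T}\frac{G_IH_I^2}{|I|^j}\Big)^{1/2}
+C\big(E_\lambda F^2\big)^{1/2}\frac{H_{I_0}}{p^{j/2}} .
\]
\end{lem}

\begin{proof}
By density, we may assume that the $h_r$ are polynomials. The group $SO(I)$ of rotations of the coordinates in $I$ acts by $(U,V)\mapsto(UO,VO)$ and preserves Haar measure. Let $\Pi_I$ be the average over this action, and set
\[
f_I:=\Pi_I\sum_{r\in I}h_r(u_r,v_r)=\int\sum_{r\in I}h_r(U\theta,V\theta)\,d\theta ,
\]
where $\theta$ is uniform on the unit sphere of $\mathbb R^I$. Two independent such vectors satisfy $E(\theta^\top\theta')^{2j}\le3|I|^{-j}$. Thus \eqref{cov} and Lemma~\ref{kappa} give
\begin{equation}\label{avg}
E_\lambda f_I^2\le C|I|^{-j}H_I^2 .
\end{equation}
Let $\Delta_I=f_{I'}+f_{I''}-f_I$. Then $f=f_{I_0}+\sum_{I\in\mathcal T}\Delta_I$, and \eqref{avg} bounds the contribution of $f_{I_0}$. Also $\Pi_I\Delta_I=0$ and $E_\lambda\Delta_I^2\le C|I|^{-j}H_I^2$, and $\Delta_I$ is invariant under $SO(I')\times SO(I'')$.

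Let $D_{rs}$ be the derivative along $O=\exp(t(e_re_s^\top-e_se_r^\top))$ at $t=0$. The operator $\Omega_I=-\sum_{r<s,\ r,s\in I}D_{rs}^2$ is the Casimir operator of $SO(I)$. It commutes with the action, and its kernel is the range of $\Pi_I$. On a representation with integer highest weight $(m_i)$ it equals $\sum_im_i(m_i+|I|-2i)$, so its nonzero eigenvalues are at least $|I|-1$.

Hence $\psi_I=\Omega_I^{-1}\Delta_I$ is a polynomial in $U,V$ that is invariant under $SO(I')\times SO(I'')$. For $r<s$ in $I$, it follows that $D_{rs}\psi_I=0$ unless $r\in I'$ and $s\in I''$. Integration by parts gives
\[
E_\lambda[F\Delta_I]=\sum_{r\in I',\,s\in I''}E_\lambda[D_{rs}F\,D_{rs}\psi_I],\qquad
\sum_{r\in I',\,s\in I''}E_\lambda(D_{rs}\psi_I)^2\le\frac{E_\lambda\Delta_I^2}{|I|-1}.
\]
Each pair $r<s$ lies in $I'\times I''$ for exactly one $I\in\mathcal T$. For that $I$, we have $(\lambda_r-\lambda_s)^2\le(|I|-1)G_I$. A single application of the Cauchy--Schwarz inequality over all pairs yields
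\[
\Big(\sum_{I\in\mathcal T}E_\lambda[F\Delta_I]\Big)^2\le E_\lambda\sum_{r<s}\frac{(D_{rs}F)^2}{(\lambda_r-\lambda_s)^2}\ \sum_{I\in\mathcal T}G_IE_\lambda\Delta_I^2 .
\]
Finally, $D_{rs}X=(\lambda_s-\lambda_r)(u_rv_s^\top+u_sv_r^\top)$. The matrices $u_rv_s^\top+u_sv_r^\top$ are orthogonal and have squared norm $2$. By Bessel's inequality, the first factor is at most $2E_\lambda|\nabla F|^2$.
\end{proof}

\subsection{Gaps and Counts of Singular Values}

Both estimates come from one loop equation. Put $x_\pm=|\sqrt{q-1}\pm\sqrt p|$, so that $2\sqrt{p-1}\le x_+-x_-\le2\sqrt p$. For $z\ne0$, define
\begin{gather*}
t_i=\frac z{z^2-\lambda_i^2},\qquad \phi_i=\frac{\lambda_i}{z^2-\lambda_i^2},\qquad Z=\sum_it_i-\frac z2+\frac{q-p-1}{2z},\\
\varrho(z)=p-\frac{(z^2-q+p+1)^2}{4z^2}=\frac{(x_+^2-z^2)(z^2-x_-^2)}{4z^2}.
\end{gather*}
With $\partial_i=\partial/\partial\lambda_i$, direct calculation gives
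\[
\partial_i\phi_i=2t_i^2-\frac{t_i}z,\quad \frac{\phi_i}{\lambda_i}=\frac{t_i}z,\quad \lambda_i\phi_i=zt_i-1,\quad
\frac{\lambda_i\phi_i-\lambda_j\phi_j}{\lambda_i^2-\lambda_j^2}=t_it_j .
\]
Integrating the vector field $(\Phi\phi_i)_i$ by parts against the density in (F1), we obtain
\begin{equation}\label{loop}
E\Big[\Phi\cdot\Big(Z^2+\varrho(z)+\sum_it_i^2\Big)\Big]=-E\sum_i\phi_i\,\partial_i\Phi .
\end{equation}
This is valid when the $\Phi\phi_i$ are locally Lipschitz and, together with their derivatives, have polynomial growth. There is no boundary term, because $\phi_i=0$ at $\lambda_i=0$.

Let $d(x)=\min_i|x-\lambda_i|$. Take $z=x\in(x_-,x_+)$ and $\Phi=d(x)^n$ with $n\in\{2,4\}$, which is allowed since $d(x)\le|x-\lambda_i|$. Only the nearest $\lambda_i$ contributes to the right side of \eqref{loop}, and it contributes $nd^{n-2}\lambda_i/(x+\lambda_i)\le nd^{n-2}$. As $Z$ and $t_i$ are real, $\varrho(x)Ed^n\le nEd^{n-2}$. With $\tau=\min(x-x_-,x_+-x)$, we also have
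\[
\varrho(x)\ge\tfrac12(x_+-x)(x-x_-)\ge\tfrac14\sqrt p\,\tau .
\]
Therefore
\begin{equation}\label{hole}
E\,d(x)^2\le\frac C{\sqrt p\,\tau},\qquad E\,d(x)^4\le\frac C{p\,\tau^2}.
\end{equation}

Next, apply (F3) with $\epsilon=t/\sqrt q$ for $t\le\sqrt p$, and (F2) for $t>\sqrt p$. This gives $\Pr(\lambda_1\ge\sqrt p+\sqrt q+t)\le C\exp(-cp^{1/4}t^{3/2})$ for all $t>0$. In the other direction, $(x_+-\lambda_1)_+\le p^{-1/6}+d(x_+-p^{-1/6})$. Using \eqref{hole} and $|x_+-\sqrt p-\sqrt q|\le q^{-1/2}$, we conclude that
\begin{equation}\label{edge}
E(\lambda_1-x_+)^2\le Cp^{-1/3}.
\end{equation}

\begin{lem}\label{gaps}
For $1\le k\le p$, let $G_k=G_{\{1,\dots,k\}}$. Then
\[
EG_k\le C(k/p)^{1/3},\qquad E[\lambda_1^2G_k]\le Cq(k/p)^{1/3}.
\]
If $p=q$, the first bound also holds for $G_k^*=\max_{|I|\le k}G_I$, the maximum over intervals $I$.
\end{lem}

\begin{proof}
Let $\delta=k^{-1/3}p^{-1/6}$. Over a gap of length $\gamma>4\delta$, the integral of $d\,1\{d>\delta\}$ equals $\gamma^2/4-\delta^2\ge\gamma^2/6$. The gaps counted in $G_k$ lie in $[\lambda_k,\lambda_1]$, so
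\[
G_k\le16k\delta^2+6\int_{x_-}^{x_+}d(x)1\{d(x)>\delta\}\,dx+3(\lambda_1-x_+)_+^2+3(x_--\lambda_k)_+^2 .
\]
By \eqref{hole}, the integrand has mean at most $C\min(p^{-1/4}\tau^{-1/2},\,\delta^{-3}p^{-1}\tau^{-2})$. Splitting at $\tau=\delta^{-2}p^{-1/2}$ bounds the mean of the integral by $C/(\delta\sqrt p)$. Both $k\delta^2$ and $1/(\delta\sqrt p)$ equal $(k/p)^{1/3}$. The third term is covered by \eqref{edge}.

For the last term, $\lambda_k$ is at least the smallest singular value of the first $k$ rows of $X$, and $x_-\le\sqrt q-\sqrt p+q^{-1/2}$. By (F2),
\[
E(x_--\lambda_k)_+^2\le2/q+4e^{-(\sqrt p-\sqrt k)^2/2}\le C(k/p)^{1/3}.
\]
This proves the first bound. For $G_k^*$, the same argument applies with $\lambda_p$ in place of $\lambda_k$, and $(x_--\lambda_p)_+^2\le x_-^2\le1/p$ when $p=q$.

Since $G_k\le\lambda_1^2$, we have $E[\lambda_1^2G_k]\le9qEG_k+E[\lambda_1^41\{\lambda_1>3\sqrt q\}]$. The last mean is at most $C$ by (F2), which gives the second bound.
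\end{proof}

\begin{lem}\label{count}
Let $|x-x_+|\le\sqrt p$ and $0<\eta\le1$. The number $N$ of singular values in $[x-\eta,x+\eta]$ satisfies
\[
\|N\|_{L^4}\le C\big(1+\eta\,p^{1/4}(|x-x_+|+\eta)^{1/2}\big).
\]
\end{lem}

\begin{proof}
Take $z=x+i\eta$ and $S=\sum_i|z-\lambda_i|^{-2}$. Note that $x\ge\sqrt{q-1}\ge1$. The quantities $t_i$ and $\phi_i$ are $\frac12(\frac1{z-\lambda_i}\pm\frac1{z+\lambda_i})$. Hence $|t_i|,|\phi_i|\le|z-\lambda_i|^{-1}$ and $|\partial_it_i|\le|z-\lambda_i|^{-2}$. Since $q-p-1\ge-1$ and $|z|\ge1$, we also have $|Z|\ge-\operatorname{Im}Z\ge\eta S/2$.

Put $\Psi=Z^2+\varrho(z)$. Equation \eqref{loop} with $\Phi=\overline\Psi$ gives
\[
E|\Psi|^2\le E[|\Psi|S]+2\eta^{-1}E[|Z|S].
\]
Using $|\Psi|S\le(|\Psi|^2+S^2)/2$ and $S\le2|Z|/\eta$, we get $E|\Psi|^2\le12\eta^{-2}E|Z|^2$. Thus $\|Z\|_{L^4}^2\le4\eta^{-1}\|Z\|_{L^4}+|\varrho(z)|$, and so $\|Z\|_{L^4}\le4/\eta+|\varrho(z)|^{1/2}$. The factored form of $\varrho$ gives $|\varrho(z)|\le C\sqrt p\,|z-x_+|$. The claim follows from $N\le2\eta^2S\le4\eta|Z|$.
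\end{proof}

\subsection{Upper Bound}

Let $F$ be a polynomial with mean zero, and let $g\in\cG_j$ have norm one. Apply Lemma~\ref{block} with $h_r=\lambda_r1\{r\le R\}g$. Then $H_I\le\lambda_1\min(|I|,R)$, and $H_I=0$ unless $I$ meets $\{1,\dots,R\}$. At scale $k$, the intervals that do meet it are disjoint and lie among the first $3\max(k,R)$ indices.

Now average over $\lambda$, using the Cauchy--Schwarz inequality, Lemma~\ref{gaps} and $\|F\|\le\|\nabla F\|$. This gives
\[
\langle F,T_Rg\rangle^2\le Cq\|\nabla F\|^2\Big[\sum_k\frac{\min(k,R)^2}{k^j}\Big(\frac{\max(k,R)}p\Big)^{1/3}+\frac{R^2}{p^j}\Big],
\]
where $k$ runs over the scales $2^{-l}p>1$. The terms with $k>R$ form a geometric series with sum at most $CR^{2-j}(R/p)^{1/3}$. The term $R^2/p^j$ obeys the same bound. The terms with $k\le R$ add up to $(R/p)^{1/3}\sum_{k\le R}k^{2-j}$. Hence
\begin{equation}\label{upper}
\langle F,T_Rg\rangle^2\le CRq\|\nabla F\|^2\times
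\begin{cases}(R/p)^{1/3},&j=1,\\ \varepsilon(R,p),&j=2.\end{cases}
\end{equation}
By density, and because $T_Rg$ has mean zero, this holds for all $F\in\cW^1$. The case $j=2$, together with \eqref{norm} and \eqref{dual}, proves the upper bound.

\subsection{Lower Bound}\label{lower}

We may use complex $F$ and $g$, with $\langle F,f\rangle=E[F\bar f]$. Indeed, $\|\nabla F\|^2$ and the squared norm of a projection of $F$ both split into the contributions of $\operatorname{Re}F$ and $\operatorname{Im}F$. One of these two parts has at least as large a ratio as $F$.

Let $\zeta=e_1+ie_2$ and $\xi_r=\zeta^\top u_r$. Since $\zeta^\top\zeta=0$, the powers of $\zeta^\top u$ are harmonic and $\sum_r\xi_r^2=0$. The $\xi_r$ are exchangeable, and $E|\xi_r|^{2n}\asymp p^{-n}$ for $n\le4$.

\paragraph{Step 1: a quadratic polynomial.}
Take $F=(\zeta^\top X\zeta)^2$ and $g=(\zeta^\top u)^2(\zeta^\top v)^2\in\cH_{22}$. Then $\|\nabla F\|$ is an absolute constant and $\|g\|^2\asymp p^{-2}q^{-2}$. Expanding the square, $F$ is $\sum_s\lambda_s^2g(u_s,v_s)$ plus cross terms. Each cross term changes sign under some map $u_r\mapsto-u_r$, which preserves Haar measure and $T_Rg$. So the cross terms are orthogonal to $T_Rg$. As $\kappa_{22}(0)>0$, Jensen's inequality and \eqref{mass} give
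\[
\langle F,T_Rg\rangle\ge\|g\|^2E\sum_{r\le R}\lambda_r^3\ge Rq^{3/2}\|g\|^2 .
\]
By \eqref{norm} and \eqref{dual}, $\Gamma_R(F)\ge cR/p^2$. This proves the second statement of the theorem, and also the lower bound for bounded $p$.

\paragraph{Step 2: the test function.}
Let $c_0$ be a small absolute constant, to be fixed below. By Step 1, we may assume $p\ge1/c_0$. Set
\[
k=\min(R,\lfloor c_0p\rfloor),\qquad \delta=k^{-1/3}p^{-1/6},\qquad y_r=(\lambda_r-x_+)/\delta .
\]
We have $\lambda_1-\lambda_k\le\sqrt{kG_k}$. Lemma~\ref{gaps} and \eqref{edge} therefore give $E|y_1|+E|y_k|\le Ck$. By Markov's inequality, there is an absolute constant $A\ge3$, independent of $c_0$, such that $m=Ak$ satisfies
\begin{equation}\label{loc}
\Pr(|y_r|\le m\text{ for all }r\le k)\ge1/2 .
\end{equation}
We require $8Ac_0^{2/3}\le1$, so that $4m\delta\le\sqrt p/2$. Then $|y_r|\le4m$ implies $\sqrt q\le\lambda_r\le3\sqrt q$. Write $[t]=\max(1,|t|)$ and define
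\begin{gather*}
\chi(y)=\min\big(1,(2-|y|/m)_+\big),\qquad \ell(t)=\big(\log(m/[t])\big)_+,\\
K(y,y')=\chi(y)\chi(y')\ell(y-y'),\qquad K_{rs}=K(y_r,y_s),\qquad F=\sum_{r,s=1}^pK_{rs}\,\xi_r^2\xi_s^2 .
\end{gather*}

We record three estimates, whose constants do not depend on $c_0$. Let $N_n$ be the number of $y_r$ in the cell $[n,n+1)$. Lemma~\ref{count} with $\eta=\delta$ gives
\begin{equation}\label{cells}
\|N_n\|_{L^4}\le C(1+|n|/k)^{1/2}\qquad(|n|\delta\le\sqrt p).
\end{equation}
Both $K$ and $K^2$ are supported in $[-2m,2m]^2$ and are at most $C(m/[y-y'])^{1/2}$. Summing over pairs of cells,
\begin{equation}\label{Ksum}
\Big\|\sum_{r,s}K_{rs}\Big\|+\Big\|\sum_{r,s}K_{rs}^2\Big\|\le Cm^2 .
\end{equation}
Finally, let $\Theta=\sum_{s:\,|y_s|>4m}y_s^{-2}$. There are at most $p$ points outside the cells covered by \eqref{cells}, and each has $|y_s|\ge\sqrt p/(2\delta)$. Since $\delta^2\le1/k$,
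\begin{equation}\label{far}
\|\Theta\|\le C\sum_{n\ge3m}(n/k)^{1/2}n^{-2}+4\delta^2\le C/k .
\end{equation}

\paragraph{Step 3: the correlation.}
Take $g=(\zeta^\top u)^4\in\cH_{40}$ and $\alpha=\|g\|^2\asymp p^{-4}$. For distinct $r,s,t$,
\[
E[\xi_r^2\xi_s^2\bar\xi_r^4]=-\frac\alpha{p-1},\qquad
E[\xi_s^4\bar\xi_r^4]=\frac{3\alpha}{p^2-1},\qquad
E[\xi_s^2\xi_t^2\bar\xi_r^4]=\frac\alpha{p^2-1}.
\]
The second identity is \eqref{cov}. The first and third follow on multiplying $\sum_t\xi_t^2=0$ by $\xi_r^2\bar\xi_r^4$ and by $\xi_s^2\bar\xi_r^4$. Since $K\ge0$,
\[
E_\lambda[F\bar\xi_r^4]\ge\alpha\Big(K_{rr}-\frac2{p-1}\sum_sK_{rs}\Big).
\]
Multiply by $\lambda_r$, sum over $r\le R$, and use \eqref{loc} and \eqref{Ksum}. This yields
\begin{equation}\label{corr}
\langle F,T_Rg\rangle\ge\alpha\sqrt q\Big(\frac k2\log m-\frac{Cm^2}p\Big)\ge\frac14\alpha\sqrt q\,k\log m .
\end{equation}
The last step uses $m^2/p\le A^2c_0k$ and $\log m\ge1$, and holds once $c_0$ is small enough. We now fix $c_0$, so that $k\asymp R$ and $\log m\asymp\log(R+1)$.

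\paragraph{Step 4: the gradient.}
The function $F$ is bounded. It is locally Lipschitz off the set where $XX^\top$ has a repeated eigenvalue. That set is algebraic of codimension two, so almost every line parallel to a coordinate axis misses it. Thus $F\in\cW^1$ as soon as its pointwise gradient is square integrable.

With $Y=U^\top(dX)V$, first-order perturbation theory gives $d\lambda_r=Y_{rr}$ and $u_r^\top du_s=(\lambda_sY_{rs}+\lambda_rY_{sr})/(\lambda_s^2-\lambda_r^2)$. For a function of $\lambda$ and $U$ alone, it follows that
\begin{equation}\label{grad}
|\nabla F|^2\le\sum_r|\partial_rF|^2+\sum_{r<s}\frac{|D_{rs}F|^2}{(\lambda_r-\lambda_s)^2}.
\end{equation}
Let $Q_{rst}=(K_{rt}-K_{st})/(y_r-y_s)$ for $r\ne s$, and let $Q_{rrt}$ be the derivative of $K(\cdot,y_t)$ at $y_r$. Since $D_{rs}\xi_s^2=2\xi_r\xi_s=-D_{rs}\xi_r^2$,
\[
\partial_rF=\frac2\delta\,\xi_r^2\sum_tQ_{rrt}\xi_t^2,\qquad
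\frac{D_{rs}F}{\lambda_s-\lambda_r}=\frac4\delta\,\xi_r\xi_s\sum_tQ_{rst}\xi_t^2 .
\]

We claim that $E|\xi_r\xi_s\sum_tb_t\xi_t^2|^2\le Cp^{-4}\sum_tb_t^2$ for all real $b_t$ and all $r,s$. H\"older's inequality handles the terms $t\in\{r,s\}$. Let $J$ be the set of remaining indices. In the expansion of the square over $J$, the diagonal moments are $O(p^{-4})$, and the off-diagonal moments have a common value $\gamma$ by exchangeability. Because $\sum_{t\in J}\xi_t^2=-\sum_{t\notin J}\xi_t^2$, the sum of all these moments is $O(p^{-4})$. Thus $(|J|-1)|\gamma|\le Cp^{-4}$, and the claim follows. Consequently,
\begin{equation}\label{energy}
\|\nabla F\|^2\le Cp^{-4}\delta^{-2}\,E\sum_{r,s,t}Q_{rst}^2 .
\end{equation}

Only indices with $|y_t|\le2m$ contribute. Let $\sigma\le\sigma'$ be the two numbers $[y_r-y_t]$ and $[y_s-y_t]$. We have $|y_r-y_s|\ge\sigma'-\sigma$ and $\ell(\sigma')\le m/\sigma'$, and $\chi$ is $(1/m)$-Lipschitz. Therefore
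\[
|Q_{rst}|\le\frac{\log(\sigma'/\sigma)}{\sigma'-\sigma}+\frac1{\sigma'}\le C\sigma^{-1/4}(\sigma')^{-3/4},
\]
where the first quotient is read as $1/\sigma$ if $\sigma=\sigma'$. The last bound changes by at most a constant factor when the points move within their cells. By \eqref{cells} and H\"older's inequality, the terms with $|y_r|,|y_s|\le4m$ thus have total mean at most
\[
Cm\sum_{1\le n\le n'\le Cm}n^{-1/2}(n')^{-3/2}\le Cm\log m .
\]

If $|y_s|>4m$, then $K_{st}=0$, and $Q_{rst}=0$ unless $|y_r|\le2m$. Hence $Q_{rst}^2\le4K_{rt}^2/y_s^2$. The case $|y_r|>4m$ is symmetric. These terms add up to at most $8\Theta\sum_{r,t}K_{rt}^2$, whose mean is at most $Cm$ by \eqref{Ksum} and \eqref{far}. So \eqref{energy} gives
\[
\|\nabla F\|^2\le Cp^{-4}\delta^{-2}k\log m .
\]
Combining this with \eqref{norm}, \eqref{dual} and \eqref{corr},
\[
\frac{\Gamma_R(F)}{\|\nabla F\|^2}\ge\frac{c\,\alpha^2qk^2\log^2m}{Rq\alpha\cdot p^{-4}\delta^{-2}k\log m}\asymp\delta^2\log m\asymp\varepsilon(R,p).
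\]
This completes the proof of Theorem~\ref{main}. \qed

\section{Proof of Theorem~\ref{total}}

For $F=f^0$, the quantity to be bounded is the squared norm of the projection of $F$ onto $\cA_R$.

\paragraph{Upper bound.}
If $R>p/2$, it suffices to use $\|F\|\le\|\nabla F\|\le1$. Let $R\le p/2$. Lemma~\ref{kappa} and \eqref{mass} give $\|T_Rg\|^2\ge\frac12Rq\|g\|^2$ on $\cG_1$. By \eqref{upper} with $j=1$, the projection onto $T_R\cG_1$ has squared norm at most $C(R/p)^{1/3}$.

The remaining direction is $f=\sum_{r\le R}\lambda_r$. This function is $\sqrt R$-Lipschitz and has $\|f\|^2\ge Rq$. As $EF=0$, the Poincar\'e inequality gives $\langle F,f\rangle^2\le\Var f\le R$. This direction therefore adds at most $1/q\le(R/p)^{1/3}$.

\paragraph{Lower bound.}
We use only quadratic forms $g$, so the bound holds for $\cL_R$ as well. If $R>c_0p$, take $F=X_{11}$ and $g=(e_1^\top u)(e_1^\top v)$. Since $\kappa_{11}(0)=0$,
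\[
\langle F,T_Rg\rangle=\|T_Rg\|^2=\frac1{pq}E\sum_{r\le R}\lambda_r^2\ge\frac Rp>c_0 .
\]

If $R\le c_0p$, use the notation of Appendix~\ref{lower}, in which now $k=R$. Take $F=\sum_r\chi(y_r)\xi_r^2$, which has mean zero, and $g=(\zeta^\top u)^2$. Let $\alpha'=\|g\|^2\asymp p^{-2}$. By \eqref{cells}, $\|\sum_s\chi(y_s)\|\le Cm$. Since $E[\xi_s^2\bar\xi_r^2]=-\alpha'/(p-1)$ for $s\ne r$, \eqref{loc} and \eqref{mass} give
\[
\langle F,T_Rg\rangle\ge\alpha'\Big(\frac12k\sqrt q-\frac k{p-1}E\Big[\lambda_1\sum_s\chi(y_s)\Big]\Big)\ge\alpha'k\sqrt q\,\Big(\frac12-Cc_0\Big).
\]
We may assume that $c_0$ was chosen with $Cc_0\le1/4$.

Let $Q_{rs}$ be the divided difference of $\chi$ at $y_r,y_s$, with $Q_{rr}=\chi'(y_r)$. As in Step 4, \eqref{grad} gives $\|\nabla F\|^2\le Cp^{-2}\delta^{-2}E\sum_{r,s}Q_{rs}^2$. The expected number of pairs with $|y_r|,|y_s|\le4m$ is at most $Cm^2$, and each has $Q_{rs}^2\le m^{-2}$. The other pairs contribute at most $8\Theta\sum_r\chi(y_r)$, whose mean is at most $C$ by \eqref{far}. Hence $\|\nabla F\|^2\le Cp^{-2}\delta^{-2}$, and \eqref{norm} gives
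\[
\frac{|\langle F,T_Rg\rangle|^2}{\|T_Rg\|^2\|\nabla F\|^2}\ge ck\delta^2=c(R/p)^{1/3}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{radd}}

Split each $h(x,\cdot,\cdot)$ into a quadratic form and an element of $\cG_2$. By \eqref{cov}, the orthogonal complement of $\mathcal S$ in $\mathcal R$ is the closure of the functions $f=\sum_rh_r(u_r,v_r)$ with $h_r=h(\lambda_r,\cdot,\cdot)\in\cG_2$. Such an $f$ has mean zero, and $E\sum_r\|h_r\|^2\le4\|f\|^2$ by Lemma~\ref{kappa}.

It suffices to show that $|\langle F,f\rangle|\le Cp^{-1/6}\|f\|$ for $1$-Lipschitz $F$. By mollifying and centering, we may take $F$ smooth with mean zero, so that $\|F\|\le1$. Since $H_I^2\le|I|\sum_{r\in I}\|h_r\|^2$,
\[
\sum_{I\in\mathcal T}\frac{G_IH_I^2}{|I|^2}\le W\sum_r\|h_r\|^2,\qquad W:=\sum_k\frac{2G^*_{\lceil k\rceil}}k ,
\]
where $k$ runs over the scales $2^{-l}p>1$. Lemma~\ref{gaps} gives $EW\le Cp^{-1/3}\sum_kk^{-2/3}\le Cp^{-1/3}$. Lemma~\ref{block} with $j=2$, the bound $|\nabla F|\le1$ and the Cauchy--Schwarz inequality now yield
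\[
|\langle F,f\rangle|\le C\big((EW)^{1/2}+p^{-1/2}\big)\Big(E\sum_r\|h_r\|^2\Big)^{1/2}\le Cp^{-1/6}\|f\| .
\]
This proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{AKM} S.~Armstrong, T.~Kuusi and J.-C.~Mourrat. \emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}. Springer, 2019.
\bibitem{BLZ} C.~Bordenave, G.~Lugosi and N.~Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. arXiv:1903.04869.
\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.}, 2022.
\bibitem{BY} P.~Bourgade and H.-T.~Yau. The eigenvector moment flow and local quantum unique ergodicity. arXiv:1312.1301.
\bibitem{Cha} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{CEHK} G.~Cipolloni, L.~Erd\H{o}s, J.~Henheik and O.~Kolupaiev. Eigenvector decorrelation for random matrices. arXiv:2410.10718.
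\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{Gle} A.~Gleason. Measures on the closed subspaces of a Hilbert space. \emph{J. Math. Mech.}, 1957.
\bibitem{GJ} P.~Gon\c{c}alves and M.~Jara. Nonlinear fluctuations of weakly asymmetric interacting particle systems. \emph{Arch. Ration. Mech. Anal.}, 2014.
\bibitem{Hao} B.~Hao, B.~Wang, P.~Wang, J.~Zhang, J.~Yang and W.~W.~Sun. Sparse tensor additive regression. \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{IH} M.~Imaizumi and K.~Hayashi. Doubly decomposing nonparametric tensor regression. arXiv:1506.05967.
\bibitem{Joh} S.~G.~G.~Johnston. Log-concavity and concentration bounds for $\beta$-ensemble gaps. arXiv:2601.04869.
\bibitem{Kan} H.~Kanagawa, T.~Suzuki, H.~Kobayashi, N.~Shimizu and Y.~Tagami. Gaussian process nonparametric tensor estimator and its minimax optimality. \emph{ICML}, 2016.
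\bibitem{LR} M.~Ledoux and B.~Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.}, 2010. arXiv:0912.5040.
\bibitem{Mui} R.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Mul} C.~M\"uller. \emph{Spherical Harmonics}. Springer, 1966.
\bibitem{ZLZ} H.~Zhou, L.~Li and H.~Zhu. Tensor regression with applications in neuroimaging data analysis. \emph{J. Amer. Statist. Assoc.}, 2013.
\bibitem{ZWH} Y.~Zhou, R.~K.~W.~Wong and K.~He. Broadcasted nonparametric tensor regression. \emph{J. R. Stat. Soc. Ser. B}, 2024.
\bibitem{ZK} X.~Zhu and D.~Kunisky. Generalized noise sensitivity of eigenvectors: all eigenvectors, inhomogeneous variance profiles, and dependent resampling. arXiv:2602.15994.
\end{thebibliography}
\end{document}
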